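# Inference on Strongly Identified Functionals Without Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a conditional moment restriction has many solutions, as can happen in nonparametric instrumental variable (NPIV) regression and proximal causal inference, standard methods add a penalty or a selection step to make the estimate converge to one of them. We show that this is unnecessary when the adversary in a minimax estimator is richer than the learner. The adversary overfits the residuals, and its overfitting acts as a strictly convex penalty. With a linear adversary and a general learner class, the unpenalized estimator converges in $L_2$ to the solution with the smallest leverage-weighted residual variance, however ill-posed the problem is. With a nonlinear adversary and a convex learner class, it concentrates around a deterministic sequence. In both cases, cross-fitted Wald intervals for strongly identified functionals remain valid. We then show that ordinary series two-stage least squares, with $p$ regressors, $k$ instruments and robust standard errors, is valid for every strongly identified functional when $p^2\ll k\ll\sqrt n$ and the first stage is smooth enough. The structural function need not be unique or smooth. Conversely, strong identification is necessary for two-stage least squares to be $\sqrt n$-consistent throughout this range.

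## 1 Introduction

Average effects in NPIV and proximal models are linear functionals of a function that solves a conditional moment restriction. The effect can be identified even when the function is not. Bennett et al. (2022) introduced a condition, *strong identification*, that permits $\sqrt n$-inference in this situation with no bound on ill-posedness.

Their method has a second ingredient. An estimate of a non-unique function may wander among the solutions, which spoils the normal approximation even under cross-fitting. They therefore add an $L_2$ penalty, tuned to dominate all sampling noise, that steers the estimate to the minimum-norm solution. In this paper we ask what the estimator does when the penalty is removed.

**Setup and Main Results.** We observe $n$ independent copies of $W$, which contains an outcome $Y$, regressors $S$ and instruments $T$. Let $Ph=\mathbb E[h(S)\mid T]$. The primary nuisance $h^\star$ belongs to
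$$\mathcal H_0=\{h\in L_2(S):Ph=\mathbb E[Y\mid T]\}.$$
The target is $\theta^\star=\mathbb E[m(W;h^\star)]$, where $m$ is linear in $h$ and $\|m(W;h)\|\le C\|h\|$. Let $\alpha$ be the Riesz representer of $h\mapsto\mathbb E[m(W;h)]$.

**Definition 1** (Bennett et al., 2022, Definition 1 and Theorem 2). The functional is *strongly identified* if $\alpha=P^\star P\xi_0$ for some $\xi_0\in L_2(S)$.

In that case, put $q^\dagger=P\xi_0$ and $\psi(W;h,q)=m(W;h)+q(T)(Y-h(S))$. Then
$$\mathbb E[\psi(W;h,q)]-\theta^\star=\langle P(h-h^\star),\,q^\dagger-q\rangle.\tag{1}$$

Given a learner class $\mathcal H_n$ and an adversary class $\mathcal Q_n$, we study the minimax estimator with every penalty set to zero:
$$\hat h\in\arg\min_{h\in\mathcal H_n}L_n(h),\qquad L_n(h)=\sup_{q\in\mathcal Q_n}\mathbb E_n\big[(Y-h(S))q(T)-\tfrac12q(T)^2\big].\tag{2}$$

The population objective is flat on $\mathcal H_0$, but the expectation of $L_n$ is not. For instance, let $\mathcal Q_n$ be a $k$-dimensional space with orthonormal basis $z(T)$ and orthogonal projection $\Pi$. Then $2L_n(h)$ is close to $|\mathbb E_n[z(Y-h)]|^2$, and
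$$\mathbb E\big|\mathbb E_n[z(Y-h)]\big|^2=\Big(1-\frac1n\Big)\|\Pi P(h-h^\star)\|^2+\frac kn\,\mathbb E\big[w_n(T)(Y-h(S))^2\big],\tag{3}$$
where $w_n=|z|^2/k$ is the normalized leverage. The last term is the familiar source of many-instrument bias. We show that it regularizes the inverse problem, and that strong identification is exactly what makes its bias harmless:

1. If $k$ dominates the complexity of $\mathcal H_n$, then $\hat h$ converges in $L_2$ to an explicit solution $h^\circ$ (Theorem 1).
2. For nonlinear adversaries, which have no identity like (3), $\hat h$ still stabilizes (Theorem 2).
3. Cross-fitted Wald intervals therefore need no penalty (Theorem 3).
4. Unconstrained two-stage least squares (2SLS) gives valid inference with no penalty, debiasing or sample splitting (Theorem 4). This property characterizes strong identification (Theorem 5).

**Roadmap.** Section 2 gives examples and Section 3 reviews earlier work. Section 4 studies $\hat h$, Section 5 treats debiased inference, and Section 6 treats 2SLS. Section 7 concludes. Proofs are in the appendices.

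**Notation.** We write $\|\cdot\|$ for $L_2$ and operator norms, $|\cdot|$ for the Euclidean norm, $\mathbb E_n$ for the sample mean and $\|\cdot\|_n$ for the empirical $L_2$ norm. The symbol $\mathbb P$ integrates over a new observation, with estimated functions held fixed. With independent random signs $\epsilon_i$, the localized Rademacher complexity is
$$\mathcal R_n(r;\mathcal Q)=\mathbb E\sup_{q\in\mathcal Q,\,\|q\|\le r}|\mathbb E_n[\epsilon q]|.$$
Positive constants $c,C$ do not depend on $n$ and may change from line to line. Function classes are pointwise separable, and we assume that measurable minimizers exist.

## 2 Examples

**Example 1** (Evenly Matched Players). Let $Y,S,T$ be independent random signs and $m(W;h)=(1+T)h(S)$. Then $\mathcal H_0=\{\beta S:\beta\in\mathbb R\}$, and $\theta^\star=0$ is strongly identified with $\xi_0=q^\dagger=1$. Take $\mathcal H_n=\{\gamma+\beta S:|\gamma|,|\beta|\le1\}$ and $\mathcal Q_n=\operatorname{span}(1,T)$.

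The vector $\sqrt n\,\mathbb E_n[(Y,TS,TY)]$ converges to independent standard normals $(y,a,b)$. The fitted intercept vanishes, and the fitted slope converges in law to $\beta$, the ratio $b/a$ clipped to $[-1,1]$. Even with $q^\dagger$ known, the two-fold cross-fitted $t$-statistic converges to
$$\frac{y_1+y_2+a_1\beta_2+a_2\beta_1}{(2+\beta_1^2+\beta_2^2)^{1/2}},$$
where subscripts denote independent copies. The second moment of this limit is
$$1+2\,\mathbb E\Big[(a_1^2-1)\frac{\beta_2^2}{2+\beta_1^2+\beta_2^2}\Big]>1.$$
The inequality holds because $\mathbb E[a_1^2\mid b_1/a_1]=2/(1+b_1^2/a_1^2)$ and the fraction both decrease in $|b_1/a_1|$. So removing the penalty can invalidate the normal approximation.

**Example 2** (Adding Irrelevant Instruments). In Example 1, append an independent uniform random number to $T$. This changes neither $\mathcal H_0$ nor $q^\dagger$. Let $\mathcal Q_n$ consist of the step functions on a regular partition into $k$ equally likely cells, with $\log n\ll k\ll\sqrt n$. By Theorems 1 and 3, $\hat h$ now converges and the same $t$-statistic is asymptotically standard normal. Instruments that are pure noise have repaired the inference.

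**Example 3** (Proximal Causal Inference). Take $S=(V,X,A)$ and $T=(Z,X,A)$, with treatment $A$, covariates $X$ and proxies $V,Z$. Then $\mathcal H_0$ is the set of outcome bridge functions, which is typically large when the proxies are richer than the confounder. Theorem 1 allows $S$ and $T$ to share variables. It identifies the bridge function that a neural network selects when it minimizes (2) against a large linear adversary.

## 3 Related Literature

Work on functionals of non-unique nuisances generally selects a solution explicitly. Santos (2011) estimates the solution set and picks an element. Chen and Pouzo (2012), Babii and Florens (2017) and Chen (2021) use penalties. For minimax estimators, Dikkala et al. (2020) bound the projected error $\|P(\hat h-h^\star)\|$. Convergence in $L_2$ without uniqueness is obtained through a norm penalty or objective by Bennett et al. (2022, 2023a, 2023b) and Shen et al. (2026). Our estimator has none.

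Theory for unpenalized series estimators assumes identification. It also assumes either a compact parameter space (Newey and Powell, 2003; Ai and Chen, 2003) or a sieve that grows slowly relative to a measure of ill-posedness (Chen and Christensen, 2018). Theorem 4 uses none of these. In fixed dimension, 2SLS has nonstandard limits under partial identification (Phillips, 1989), and Example 1 is a cross-fitted version of that phenomenon. Nuisances that do not converge can also be handled through the design and analysis of sample splitting (Luedtke and van der Laan, 2016; see also Fava, 2026).

The closest idea comes from the many-instrument literature (Bekker, 1994; Chao and Swanson, 2005; Newey and Windmeijer, 2009), where identity (3) is standard. In particular, Han and Phillips (2006) show, for a finite-dimensional parameter, that the variance term can give GMM a nonrandom limit even when the moments are uninformative. The term is usually treated as a bias to be removed, as in the nonparametric jackknife of van der Laan et al. (2025). We show that it selects an exact solution of an infinite-dimensional ill-posed problem, extend the mechanism to nonlinear adversaries, and characterize the functionals that tolerate it.

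Two proof devices are borrowed. Theorem 2 uses a soft-maximum Lindeberg argument in the style of Chatterjee (2005) and Chernozhukov et al. (2013), applied to an offset Rademacher complexity (Liang et al., 2015). Theorem 5 is a statistical counterpart of the converse results for Tikhonov regularization (Engl et al., 1996).

## 4 Unpenalized Minimax Estimation of the Primary Nuisance

Throughout this section we impose the following condition on the learner.

**Assumption 1.** (1) $|Y|\le C$, and $\|h\|_\infty\le C$ for all $h\in\mathcal H_n$. (2) $\mathcal H_n$ can be covered by $e^p$ sup-norm balls of radius $1/n$, where $p=p_n\ge1$.

For bounded sieves and networks with bounded weights, $p$ is the number of parameters, up to depth and logarithmic factors.

### 4.1 Linear Adversaries

**Assumption 2.** $\mathcal Q_n$ is a linear space of dimension $k$, and:

1. $k\to\infty$ and $k^2=o(n)$.
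2. $\Pi q\to q$ for every $q\in L_2(T)$.
3. $c\le w_n\le C$.
4. For some $w(T)$ with $c\le w\le C$, we have $\|\mathbb E[(w_n-w)\phi\mid S]\|\to0$ for every $\phi\in L_2(W)$.

By dominated convergence, part (4) holds if $w_n\to w$ in probability. Weak convergence suffices if $(S,T)$ has a density with respect to the product of its marginals.

For example, suppose that $T$ has a density $f_T$ on the unit cube, bounded above and away from zero. Take piecewise polynomials of fixed degree on a regular grid. Then $w_nf_T$ averages to one on each cell, so $w_n\to1/f_T$ weakly. For step functions the convergence is in probability.

Since $\mathcal H_0$ is closed and affine, there is a unique
$$h^\circ=\arg\min_{h\in\mathcal H_0}\mathbb E\big[w(T)(Y-h(S))^2\big].$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $p=o(k)$. Suppose also that some $h_n\in\mathcal H_n$ satisfy $\|h_n-h^\circ\|\to0$ and $\|P(h_n-h^\circ)\|^2=o(k/n)$. Then*
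$$\|\hat h-h^\circ\|=o_p(1),\qquad\|\Pi P(\hat h-h^\circ)\|^2=o_p(k/n).$$

The class $\mathcal H_n$ need not be convex or lie in a fixed compact set. No source condition is imposed, and $\mathcal Q_n$ need not approximate $P\mathcal H_n$ uniformly. The effect does not appear in the analysis of Bennett et al. (2022), because their penalty weight dominates the adversary's squared critical radius, which is of order $k/n$.

**Remark 1** (Comparing the Two Limits). The function $h^\circ$ generally differs from the minimum-norm solution $h^\dagger$. If $m$ does not depend on $W$, the asymptotic variance associated with a solution $h$ is $\mathbb E[q^\dagger(T)^2(Y-h(S))^2]$.

Now replace $Y$ by $Y+tv(S)$, where $Pv=0$ and $q^\dagger v\ne0$. This leaves $\theta^\star$ and $h^\dagger$ unchanged, and it shifts $h^\circ$ by $tv$. The variance at $h^\dagger$ grows like $t^2$, while the variance at $h^\circ$ stays the same. Penalization can therefore cost an arbitrarily large factor in variance. We do not claim that $h^\circ$ is always the better choice.

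### 4.2 General Adversaries

We now allow the adversary to be nonlinear and nonconvex. Besides the usual upper bound on its complexity, we need a lower bound.

**Assumption 3.** $\mathcal Q_n$ is uniformly bounded, symmetric and star-shaped. There are sequences $0<\underline r_n\le r_n\to0$ and $\delta_n$ such that:

1. $\mathcal Q_n$ can be covered by $e^{nr_n^2}$ sup-norm balls of radius $1/n$.
2. $\mathcal R_n(\underline r_n;\mathcal Q_n)\ge\underline r_n^2$.
3. For each $h\in\mathcal H_n$, some $q\in\mathcal Q_n$ has $\|q-P(h^\star-h)\|\le r_n$.
4. Some $\tilde h_n\in\mathcal H_n$ has $\|P(h^\star-\tilde h_n)\|\le\delta_n$.

**Assumption 4.** Almost surely, $\mathbb E[\operatorname{Var}(Y\mid S,T)\mid T]\ge c$, and the conditional law of $S$ given $T$ is at least $c$ times its marginal law.

Let $b_n=\sup\{\|q\|_\infty:q\in\mathcal Q_n,\ \|q\|\le r_n\}$. A small $b_n$ prevents the adversary from concentrating on a few extreme residuals.

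**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold, $\mathcal H_n$ is convex, and*
$$r_n\Big(\sqrt{p/n}+\delta_n+r_nb_n^{1/3}\Big)=o(\underline r_n^2).\tag{4}$$
*Then there are deterministic $h_n\in\mathcal H_n$ such that*
$$\|\hat h-h_n\|=o_p(1),\qquad\|P(\hat h-h^\star)\|=O_p(r_n).$$

When $\underline r_n\asymp r_n$, condition (4) asks that $b_n\to0$ and that the adversary's radius dominate the learner's radius and approximation error.

For a nonconvex example, let $T\in[0,1]$ have a density bounded above and away from zero. Let $\mathcal Q_n$ consist of the continuous piecewise linear functions with at most $2N$ free knots, and with values and slopes bounded by a constant. These are shallow ReLU networks with a Lipschitz constraint. We may take $r_n^2\asymp N\log n/n$, and then $b_n\le Cr_n^{2/3}$.

If $N\le n^{1/3}$, the class contains all signed sums of $N$ disjoint tents of height $c\sqrt{N/n}$. This gives $\underline r_n^2\asymp N/n$, and (4) reduces to $p+n\delta_n^2=o(N/\log n)$.

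## 5 Debiased Inference Without Penalization

Split the sample into a fixed number of equal folds. For each fold, fit $\hat h$ by (2) and an estimator $\hat q$ of $q^\dagger$ on the other folds, and evaluate $\psi(W_i;\hat h,\hat q)$ on the held-out fold. Let $\hat\theta_{\rm cf}$ and $\hat\sigma_{\rm cf}^2$ be the sample mean and variance of these $n$ values.

**Theorem 3.** *Let $\theta^\star$ be strongly identified. Suppose the conditions of Theorem 1 or Theorem 2 hold, and let $h_n$ be the corresponding deterministic function for the training sample size. Assume that:*

1. *$q^\dagger$ and the functions $m(W;h)$, $h\in\mathcal H_n$, are uniformly bounded.*
2. *$\liminf_n\operatorname{Var}\psi(W;h_n,q^\dagger)>0$.*
3. *$\|\hat q-q^\dagger\|=o_p(1)$ and $\|P(\hat h-h^\star)\|\,\|\hat q-q^\dagger\|=o_p(n^{-1/2})$.*

*Then $\sqrt n(\hat\theta_{\rm cf}-\theta^\star)/\hat\sigma_{\rm cf}\rightsquigarrow\mathcal N(0,1)$.*

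Condition (3) is the usual product rate. Bennett et al. (2022, Theorems 4 and 5) give the rates $r_n$ and $r_n^{1/2}$ for its two factors when all critical radii and approximation errors are $O(r_n)$. Neither rate needs the $L_2$ penalty, so their condition $r_n=o(n^{-1/3})$ still suffices.

## 6 Application to Two-Stage Least Squares

When both classes are linear spaces, (2) is series 2SLS. We now put no constraint on its coefficients. Let $\hat\Pi$ denote least squares projection onto $\mathcal Q_n$ in the sample, and define
$$\hat\theta=\mathbb E_n[m(W;\hat h)],\qquad\hat\xi=\arg\min_{\xi\in\mathcal H_n}\Big\{\tfrac12\|\hat\Pi\xi\|_n^2-\mathbb E_n[m(W;\xi)]\Big\},\qquad\hat q=\hat\Pi\hat\xi.$$
The normal equations give $\mathbb E_n[\hat q(Y-\hat h)]=0$, so debiasing leaves $\hat\theta$ unchanged. Put
$$\hat\sigma^2=\mathbb E_n\big[(\psi(W;\hat h,\hat q)-\hat\theta)^2\big].$$
If $m$ does not depend on $W$, this is the textbook heteroskedasticity-robust variance estimator.

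**Assumption 5.**

1. $\mathbb E[Y^2\mid T]\le C$, and $(S,T)$ has a bounded density with respect to the product of its marginals.
2. $\mathcal H_n$ is a linear space of dimension $p$ on which $\|h\|_\infty^2\le Cp\|h\|^2$. Its orthogonal projection $\Lambda$ satisfies $\Lambda h\to h$ for all $h\in L_2(S)$.
3. $\|P-\Pi P\Lambda\|^2=o(k/n)$.

Part (3) bounds the fine-scale part of $P$ from above. Nothing bounds $P$ from below, and $h^\star$ need only be square integrable.

### 6.1 Sufficiency of Strong Identification

**Theorem 4.** *Suppose Assumptions 2 and 5 hold.*

*(i) If $p=o(k)$ and $p^3=o(n)$, then 2SLS is well defined with probability tending to one, and $\|\hat h-h^\circ\|=o_p(1)$.*

*(ii) If $p^2=o(k)$ and $\theta^\star$ is strongly identified, then*
$$\sqrt n(\hat\theta-\theta^\star)=\frac1{\sqrt n}\sum_{i=1}^n\big(\psi(W_i;h^\circ,q^\dagger)-\theta^\star\big)+o_p(1),$$
*and $\hat\sigma^2\to\operatorname{Var}\psi(W;h^\circ,q^\dagger)$ in probability. The usual Wald interval is thus asymptotically exact whenever this variance is positive.*

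For example, let $S$ and $T$ lie in cubes of dimensions $d_S$ and $d_T$. Suppose their joint density is Hölder of order $s$ and their marginal densities are bounded away from zero. Piecewise polynomials of sufficient degree give
$$\|P-\Pi P\Lambda\|\le C(p^{-s/d_S}+k^{-s/d_T}).$$
If $s>\max(d_S,d_T/2)$, the conditions on the sieves hold with $p\asymp n^{1/4-\varepsilon}$ and $k\asymp n^{1/2-\varepsilon}$ for small $\varepsilon>0$. The same choice works whether the singular values of $P$ decay polynomially, decay exponentially or vanish.

**Remark 2** (Sharpness of $p=o(k)$). Let $S,T,Y$ be independent, with $Y$ standard normal, and let both sieves contain the constants. Then $h^\circ=0$. Given the regressors and instruments, the orthonormal coefficients of $\hat h$ are $\mathcal N(0,M^{-1})$, where $M$ is the matrix of $h\mapsto n\|\hat\Pi h\|_n^2$.

On the mean-zero functions, $M$ has expected trace at most $(p-1)k$. At least $(p-1)/2$ of its eigenvalues are therefore $O_p(k)$. Hence $\|\hat h\|$ does not tend to zero when $p\asymp k$.

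### 6.2 Necessity of Strong Identification

The condition $k^2=o(n)$ is the classical requirement for 2SLS with a fixed number of well-identified coefficients (Donald and Newey, 2001). The next result shows that it extends to no functionals beyond the strongly identified ones.

Fix $m$ and the law of all variables other than $Y$, and suppose that $m$ does not involve $Y$. Call a sequence of triples $(n,\mathcal H_n,\mathcal Q_n)$ *admissible* if $p^2=o(k)$ and the parts of Assumptions 2 and 5 not involving $Y$ hold. Its sample sizes may be any sequence tending to infinity.

**Theorem 5.** *Suppose an admissible sequence exists. The following are equivalent.*

1. *The functional is strongly identified.*
2. *$\hat\theta-\theta^\star=O_p(n^{-1/2})$ along every admissible sequence, for every $h^\star\in L_2(S)$ and every outcome with $\mathbb E[Y\mid T]=Ph^\star$ and $\mathbb E[Y^2\mid T]$ bounded.*

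In particular, the weaker condition of Severini and Tripathi (2012), that $\alpha$ lie in the range of $P^\star$, does not suffice.

## 7 Conclusions and Future Directions

A minimax estimator with a sufficiently rich adversary regularizes itself. With a linear adversary, it selects the solution that best predicts the outcome under leverage weights. Strong identification keeps the resulting 2SLS bias at order $k/n$, and it is necessary for the classical rule $k^2=o(n)$ to apply.

Several questions remain. Our limits are for a fixed distribution. Assumption 4 excludes covariates shared by $S$ and $T$, and Assumption 5 excludes continuous ones, although Theorem 1 allows both. We have not shown that $p^2=o(k)$ is necessary in Theorem 4(ii). Finally, we do not cover a nonconvex learner facing a nonlinear adversary.

# Appendices

## A Supporting Lemmas

Besides Bernstein's inequality, symmetrization and contraction, we use two published inequalities.

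**Talagrand's inequality** (Talagrand, 1996, Theorem 1.4). Let $Z=\sup_{f\in\mathcal F}\mathbb E_nf$, where $\mathcal F$ is countable, $|f|\le b$ and $\mathbb E\sup_{\mathcal F}\mathbb E_nf^2\le v$. Then
$$\Pr(|Z-\mathbb EZ|\ge t)\le C\exp\{-cn\min(t^2/v,\ t/b)\}.\tag{5}$$
Integrating gives $\operatorname{Var}Z\le C(v/n+b^2/n^2)$.

**Matrix Chernoff inequality** (Tropp, 2015, Theorem 5.1.1). For independent $k\times k$ matrices with $0\preceq X_i\preceq LI$,
$$\mathbb E\Big\|\sum_iX_i\Big\|\le2\Big\|\sum_i\mathbb EX_i\Big\|+L\log k.\tag{6}$$

For linear adversaries, put $\lambda=k/n$, $\hat G=\mathbb E_n[zz^\top]$ and $u_f=\mathbb E_n[zf]$, and regard $\Pi$ as a projection on $L_2(W)$. Define
$$\hat J(f,g)=u_f^\top\hat G^{-1}u_g,\qquad J(f,g)=\Big(1-\frac1n\Big)\langle\Pi f,\Pi g\rangle+\lambda\,\mathbb P[w_nfg].$$
We abbreviate $J(f)=J(f,f)=\|f\|_J^2$, and similarly $\hat J(f)=\hat J(f,f)$. For deterministic $f,g$, we have $J(f,g)=\mathbb E[u_f^\top u_g]$. Also $2L_n(h)=\hat J(Y-h)$.

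The expected squared Frobenius norm of $\hat G-I$ is at most $Ck^2/n\to0$. Therefore
$$\hat J(f)=(1+o_p(1))\,|u_f|^2\quad\text{uniformly in }f.\tag{7}$$
Finally, let $\rho^\circ=Y-h^\circ$. Then $\Pi\rho^\circ=0$ and $J(\rho^\circ)\le C\lambda$.

**Lemma 1.** *Under Assumption 2, any sequence $g_n\in L_2(S)$ with $J(Y-g_n)\le J(\rho^\circ)+o(\lambda)$ satisfies $J(g_n-h^\circ)=o(\lambda)$.*

*Proof.* Let $d_n=g_n-h^\circ$. Expanding the square gives
$$c\|d_n\|^2\le J(d_n)/\lambda\le2\,\mathbb E[w_n\rho^\circ d_n]+o(1).\tag{8}$$
Thus $\|d_n\|$ is bounded, $J(d_n)=O(\lambda)$ and $\|\Pi Pd_n\|\to0$. For any $q\in L_2(T)$, it follows that
$$\langle P^\star q,d_n\rangle=\langle q,\Pi Pd_n\rangle+\langle q-\Pi q,Pd_n\rangle\to0.$$

The first-order condition for $h^\circ$ says that $\mathbb E[w\rho^\circ\mid S]$ is orthogonal to the null space of $P$. It therefore lies in the closure of the range of $P^\star$, so $\mathbb E[w\rho^\circ d_n]\to0$. Assumption 2(4) lets us replace $w$ by $w_n$, and (8) finishes the proof. ∎

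**Lemma 2.** *Under Assumption 2, let $f$ satisfy $\|f\|_\infty\le B$, $kB^2\le Cn$ and $\mathbb E\|\mathbb E_n[zz^\top f^2]\|\le C$. For each $\varepsilon>0$ and all large $n$, uniformly over such $f$,*
$$\Pr\Big(\big||u_f|-\|f\|_J\big|>\varepsilon\sqrt\lambda\Big)\le C\exp\{-c_\varepsilon\min(k,\sqrt n/B)\}.$$

*Proof.* Apply (5) to $Z=|u_f|=\sup_{|a|\le1}\mathbb E_n[a^\top zf]$, with $b=C\sqrt kB$, $v=C$ and $t=\varepsilon\sqrt\lambda/2$. The centering can be changed because
$$\big|\mathbb EZ-\|f\|_J\big|\le(\operatorname{Var}Z)^{1/2}\le Cn^{-1/2}=o(\sqrt\lambda).\qquad∎$$

## B Proofs for Minimax Estimation

### B.1 Proof of Theorem 1

Apply Lemma 2 with $B=C$ to $f=Y-h$, for $h$ in a $2/n$-net of $\mathcal H_n$ with at most $e^p$ elements. Since $p=o(k)$ and $k=o(\sqrt n)$, the union bound tends to zero. Moving off the net changes both $|u_f|$ and $\|f\|_J$ by at most $C\sqrt k/n$. Hence
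$$\sup_{h\in\mathcal H_n}\big||u_{Y-h}|-\|Y-h\|_J\big|=o_p(\sqrt\lambda).$$

By hypothesis, $J(h_n-h^\circ)=o(\lambda)$. Optimality of $\hat h$ and (7) now give
$$\|Y-\hat h\|_J\le(1+o_p(1))\|Y-h_n\|_J+o_p(\sqrt\lambda)\le\|\rho^\circ\|_J+o_p(\sqrt\lambda).$$
Applying Lemma 1 along almost surely convergent subsequences yields $J(\hat h-h^\circ)=o_p(\lambda)$. This contains both claims. ∎

### B.2 Proof of Theorem 2

Write $r=r_n$, $\underline r=\underline r_n$, $b=b_n$, and
$$\mu_h=P(h^\star-h),\qquad\sigma_h(T)^2=\operatorname{Var}(Y-h(S)\mid T).$$
Condition (4) implies $p=o(nr^2)$, $\delta_n=o(r)$, $b\to0$ and $1/n=o(\underline r^2)$.

**Localization.** The function $f_{h,q}=(Y-h)q-q^2/2$ satisfies $|f_{h,q}|\le C|q|$ and
$$\mathbb Ef_{h,q}=\tfrac12\|\mu_h\|^2-\tfrac12\|q-\mu_h\|^2.$$
By Bernstein's inequality and a union bound over the two nets, with probability tending to one,
$$|(\mathbb E_n-\mathbb P)f_{h,q}|\le C(r\|q\|+r^2)\quad\text{for all }h\in\mathcal H_n,\ q\in\mathcal Q_n.$$
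On this event, $L_n(\tilde h_n)\le Cr^2$. Assumption 3(3) also gives $L_n(h)\ge\|\mu_h\|^2/2-C(r\|\mu_h\|+r^2)$. So, for a constant $C_1\ge1$, the estimator lies in the convex set
$$\mathcal H'=\{h\in\mathcal H_n:\|\mu_h\|\le C_1r\}.$$

For $h\in\mathcal H'$ and a large constant $C_2\ge1$, we have $\mathbb E_nf_{h,q}<0$ whenever $\|q\|>C_2r$. Thus $L_n$ agrees on $\mathcal H'$ with $L_n'$, the supremum restricted to
$$\mathcal Q'=\{q\in\mathcal Q_n:\|q\|\le C_2r\}.$$
Star-shapedness gives $\|q\|_\infty\le C_2b$ on $\mathcal Q'$. Bernstein's inequality over the net gives
$$\mathbb E\sup_{q\in\mathcal Q'}\|q\|_n^2\le Cr^2.\tag{9}$$

**Concentration.** By (9), inequality (5) applies to $L_n'(h)$ with $v=Cr^2$ and a constant envelope. A union bound over the net of $\mathcal H_n$ gives
$$\sup_{h\in\mathcal H'}|L_n'(h)-\mathbb EL_n'(h)|=O_p\big(r\sqrt{p/n}\big).\tag{10}$$

**Reduction to Two Moments.** For functions $\mu,\sigma$ of $T$, define
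$$\Psi(\mu,\sigma)=\mathbb E\sup_{q\in\mathcal Q'}\mathbb E_n\big[(\mu+\sigma\epsilon)q-q^2/2\big],$$
and write $\Psi(h)=\Psi(\mu_h,\sigma_h)$. We claim that
$$\sup_{h\in\mathcal H'}|\mathbb EL_n'(h)-\Psi(h)|\le C(r^2b^{1/3}+1/n).\tag{11}$$

At a cost of $C/n$, replace $\mathcal Q'$ by a subset with at most $e^{nr^2}$ elements. Condition on $T_1,\dots,T_n$, and write $q_i=q(T_i)$ and $\mu_i=\mu_h(T_i)$. With $\tau=b^{-1/3}$, set
$$F(x)=\frac1{n\tau}\log\sum_q\exp\Big\{\tau\sum_i\big[(\mu_i+x_i)q_i-q_i^2/2\big]\Big\}.$$
This is within $r^2/\tau$ of the corresponding maximum.

Let $\pi_x$ denote averaging over $q$ with weights proportional to the exponentials. Then $\partial_i^3F$ is $\tau^2/n$ times the third central moment of $q_i$ under $\pi_x$, so
$$|\partial_i^3F(x)|\le C\tau^2b\,\pi_x(q_i^2)/n.$$
A bounded change in $x_i$ changes each weight by a factor of at most $e^{C\tau b}\le C$.

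The variables $U_i=Y_i-h(S_i)-\mu_i$ and $U_i'=\sigma_h(T_i)\epsilon_i$ are bounded and have the same first two conditional moments. Let $X(t)$ have independent coordinates, equal to $U_i$ with probability $t$ and to $U_i'$ otherwise. Then
$$\frac d{dt}\mathbb EF(X(t))=\sum_i\mathbb E\big[F(X_{-i}(t),U_i)-F(X_{-i}(t),U_i')\big].$$
Expand each term around $x_i=0$. The terms of order at most two cancel. By the stability of the weights, the remainders total at most
$$\frac{C\tau^2b}n\sum_i\mathbb E\,\pi_{X(t)}(q_i^2)\le C\tau^2b\max_q\|q\|_n^2.$$
Integrating over $t$ and the instruments, and using (9), proves (11).

**Properties of $\Psi$.** The function $\Psi(\mu,\sigma)$ is jointly convex and vanishes at $(0,0)$. Given the instruments, it is convex and even in each $\sigma(T_i)$, so it is nondecreasing in $\sigma\ge0$. By (9), it is $Cr$-Lipschitz in $\mu$ for the $L_2$ norm.

Symmetry of $\mathcal Q'$ makes $\Psi$ even in $\mu$, so $\Psi(\mu,\sigma)\ge\Psi(0,\sigma)$. Let $R=\mathcal R_n(\underline r;\mathcal Q_n)$. Symmetrization and contraction give
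$$\mathbb E\sup_{q\in\mathcal Q_n,\,\|q\|\le\underline r}\|q\|_n^2\le\underline r^2+CR\le CR.$$
We have $\sigma_h\ge c$. Restricting the supremum to the functions $sq$ with $\|q\|\le\underline r$ therefore gives $\Psi(h)\ge csR-Cs^2R$. A small constant $s$ yields
$$\Psi_*:=\inf_{h\in\mathcal H'}\Psi(h)\ge c\underline r^2.\tag{12}$$

Choose $h_n\in\mathcal H'$ with $\Psi(h_n)\le(1+1/n)\Psi_*$. By (4) and (10)–(12),
$$\Psi(\hat h)\le(1+o_p(1))\Psi_*.\tag{13}$$

**Near-Minimizers Are Close.** Fix $\varepsilon>0$, and take $h_1,h_2\in\mathcal H'$ with $\|h_1-h_2\|\ge\varepsilon$. Since $|\mathbb E[h_1-h_2]|\le2C_1r$, Assumption 4 gives $\operatorname{Var}(h_1-h_2\mid T)\ge c\varepsilon^2$ for large $n$.

Given $T$, write $\sigma_h^2=a^2+\|y_h\|_T^2$. Here $a^2=\mathbb E[\operatorname{Var}(Y\mid S,T)\mid T]\ge c$, the function $y_h$ is $\mathbb E[Y\mid S,T]-h$ centered given $T$, and $\|\cdot\|_T$ is the conditional $L_2$ norm. The second derivative of $(a^2+\|y\|_T^2)^{1/2}$ in a direction $v$ is at least
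$$a^2\|v\|_T^2\,(a^2+\|y\|_T^2)^{-3/2}.$$
Let $\bar\sigma=(\sigma_{h_1}+\sigma_{h_2})/2$ and $\bar\mu=(\mu_{h_1}+\mu_{h_2})/2$. Since all the $\sigma_h$ are bounded, we obtain
$$\sigma_{(h_1+h_2)/2}\le\bar\sigma-c\varepsilon^2\quad\text{almost surely}.$$

We use this slack to shrink the conditional mean as well. Let
$$h'=(1-t)(h_1+h_2)/2+t\tilde h_n\in\mathcal H'.$$
For a small $t>0$ that depends on $\varepsilon$ but not on $n$,
$$\sigma_{h'}\le(1-t)(\bar\sigma-c\varepsilon^2)+Ct\le(1-t)\bar\sigma,\qquad\|\mu_{h'}-(1-t)\bar\mu\|\le\delta_n.$$
The properties of $\Psi$ now give
$$\Psi_*\le\Psi(h')\le(1-t)\frac{\Psi(h_1)+\Psi(h_2)}2+Cr\delta_n.$$
The last term is $o(\Psi_*)$. By (13), the probability that this inequality holds for $(h_1,h_2)=(\hat h,h_n)$ tends to zero. Hence $\Pr(\|\hat h-h_n\|\ge\varepsilon)\to0$. ∎

## C Proof for Debiased Inference

**Proof of Theorem 3.** Let $\psi_n=\psi(W;h_n,q^\dagger)$. By (1), its mean is exactly $\theta^\star$, even if $h_n\notin\mathcal H_0$. On each fold,
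$$\psi(W;\hat h,\hat q)-\psi_n=m(W;\hat h-h_n)-q^\dagger(\hat h-h_n)+(\hat q-q^\dagger)(Y-\hat h).$$
Given the training data, this difference has $L_2$ norm $o_p(1)$. By (1), it has mean $o_p(n^{-1/2})$. The conditional Chebyshev and Markov inequalities then give
$$\hat\theta_{\rm cf}=\mathbb E_n\psi_n+o_p(n^{-1/2}),\qquad\hat\sigma_{\rm cf}^2=\operatorname{Var}\psi_n+o_p(1).$$
The $\psi_n$ are uniformly bounded, so the Lindeberg central limit theorem applies. ∎

## D Proofs for Two-Stage Least Squares

Assumption 5(3) implies that $\|(I-\Pi)P\|$ and $\|P(I-\Lambda)\|$ are $o(\sqrt\lambda)$. Together with the density bound, this gives, for all $h\in L_2(S)$,
$$\|Ph\|+\sqrt\lambda\,\|h\|\le C\|h\|_J,\qquad\mathbb E[h^2\mid T]\le C\|h\|^2.\tag{14}$$
It also gives $J(h-\Lambda h)=o(\lambda)$ for each fixed $h$. Note that $\lambda=o(1/k)$.

Let $\mathbb B=\{h\in\mathcal H_n:J(h)\le1\}$. Call a deterministic sequence $f$ *regular* if $J(f)\le C$ and $\mathbb E[f^2\mid T]\le C/\lambda$. By (14), every deterministic sequence in $\mathbb B$ is regular.

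### D.1 Approximating the Sample Criterion

**Lemma 3.** *Under the conditions of Theorem 4(i):*

*(a) $\sup_{h\in\mathbb B}|\hat J(h)-J(h)|=o_p(1)$.*

*(b) If $f$ is regular, then $(\hat J-J)(f,h)=O_p(k^{-1/2})$ for any deterministic sequence $h\in\mathbb B$, and*
$$\sup_{h\in\mathbb B}|(\hat J-J)(f,h)|=O_p(\sqrt{p/k}).$$

*Proof.* (a) Let $h\in\mathcal H_n$ have $\|h\|=1$. By (6) and (14),
$$\mathbb E\|\mathbb E_n[zz^\top h^2]\|\le C(1+kp\log k/n)\le C.$$
Apply Lemma 2 with $B=C\sqrt p$, and use $J(h)\ge c\lambda$. The ratio $|u_h|/\|h\|_J$ is within $C\varepsilon$ of one, except with probability $C\exp\{-c_\varepsilon\min(k,\sqrt{n/p})\}$.

This minimum dominates $p$. We may therefore take a union bound over a $1/4$-net of the $J$-unit sphere, which has at most $9^p$ points. The norm of a quadratic form is at most twice its largest absolute value on such a net. Now apply (7).

(b) For $h\in\mathbb B$, split $u_f^\top u_h$ into its diagonal terms and a U-statistic. Hoeffding's decomposition bounds its variance by a constant times
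$$\frac{\mathbb E[(\Pi h)^2f^2+(\Pi f)^2h^2]}n+\frac{\mathbb E[(z_1^\top z_2)^2f_1^2h_2^2]}{n^2}+\frac{\lambda^2\,\mathbb E[w_n^2f^2h^2]}n,$$
where subscripts index observations. We have $\mathbb E(z_1^\top z_2)^2=k$ and $\|h\|_\infty^2\le Cp/\lambda$. So the three terms are at most $C/k$, $C/k$ and $Cp/n\le C/k$. Summing over a $J$-orthonormal basis of $\mathcal H_n$ proves both claims with $u_f^\top u_h$ in place of $\hat J(f,h)$.

It remains to account for $\hat G$. We have
$$|\hat J(f,h)-u_f^\top u_h|\le|(\hat G-I)u_f|\,\|\hat G^{-1}\|\,|u_h|,$$
and $\sup_{\mathbb B}|u_h|=O_p(1)$ by (a). Since $\lambda=o(1/k)$, it suffices to show that $\mathbb E|(\hat G-I)u_f|^2\le C\lambda$.

Put $A_i=z_iz_i^\top-I$, $e=\mathbb E[zf]$ and $y_i=z_if_i-e$. Then
$$(\hat G-I)u_f=\frac1n\sum_iA_ie+\frac1{n^2}\sum_{i\ne l}A_iy_l+\frac1{n^2}\sum_iA_iy_i.$$
Here $\mathbb EA_i^2\preceq CkI$, $\|A_i\|\le Ck$, $|e|\le C$ and $\mathbb E|y_i|^2\le Cn$. The first two terms thus have second moments at most $C\lambda$. The third has total variance at most $C\lambda^2$. Its mean is $\lambda\mathbb E[zw_nf]-e/n$, which has norm at most $C\sqrt\lambda$ by Bessel's inequality. ∎

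### D.2 Proof of Theorem 4

**Consistency.** By Lemma 3(a), $\hat J$ is positive definite on $\mathcal H_n$ with probability tending to one. Let $h_n$ minimize $J(Y-h)$ over $\mathcal H_n$. Comparison with $\Lambda h^\circ$ and Lemma 1 give $J(h_n-h^\circ)=o(\lambda)$.

Put $\rho_n=Y-h_n$ and $d=\hat h-h_n$. The sequence $\rho_n/\sqrt\lambda$ is regular and is $J$-orthogonal to $\mathcal H_n$. The normal equations read
$$\hat J(d,h)=(\hat J-J)(\rho_n,h)\qquad\text{for all }h\in\mathcal H_n.\tag{15}$$
Taking $h=d$ and applying Lemma 3 gives
$$\|d\|_J=O_p(\sqrt{p/n}),\qquad\|d\|=O_p(\sqrt{p/k}).\tag{16}$$
This proves (i).

**Stochastic Equicontinuity.** Now assume $p^2=o(k)$, which implies the conditions of (i). Then $\sqrt p\,\|d\|=o_p(1)$, so $\|d\|_\infty=o_p(1)$.

Let $\ell(W;h)$ be any deterministic sequence of maps that are linear in $h$ and satisfy $\|\ell(W;h)\|\le C\|h\|$. Then
$$\sqrt n(\mathbb E_n-\mathbb P)\ell(W;\hat h-h^\circ)=o_p(1),\qquad\|\ell(W;\hat h-h^\circ)\|_n=o_p(1).\tag{17}$$
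For the part $h_n-h^\circ$, both claims follow from second moments. For the part $d$, expand in an orthonormal basis and use Cauchy–Schwarz. This bounds both quantities by $O_p(\sqrt p)\|d\|$.

**Asymptotic Linearity.** Let $\xi_n=\Lambda\xi_0$, $q_n=\Pi P\xi_n$ and $\hat\rho=Y-\hat h$. Then $\|q_n-q^\dagger\|=o(\sqrt\lambda)$. Also $\Pi(\xi_n-q_n)=0$, so $J(\xi_n-q_n)\le C\lambda$.

Since $q_n\in\mathcal Q_n$ and $\xi_n\in\mathcal H_n$, the normal equations give
$$\mathbb E_n[q_n\hat\rho]=\hat J(q_n,\hat\rho)=\hat J(q_n-\xi_n,\hat\rho)=O_p(\lambda).$$
The last step uses Cauchy–Schwarz, $\hat J(\hat\rho)\le\hat J(\rho_n)$, (7) and Markov's inequality. Hence
$$\hat\theta=\mathbb E_n\psi(W;\hat h,q_n)+O_p(\lambda).$$
By (1), (14) and (16), we have $\mathbb P\psi(W;\hat h,q_n)=\theta^\star+o_p(\lambda)$.

Take $\ell(W;h)=m(W;h)-q_nh$, which satisfies the required bound by (14). Then
$$\psi(W;\hat h,q_n)-\psi(W;h^\circ,q^\dagger)=\ell(W;\hat h-h^\circ)+(q_n-q^\dagger)\rho^\circ.\tag{18}$$
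The last term is a deterministic function that tends to zero in $L_2$. The expansion in (ii) now follows from (17) and $\sqrt n\lambda\to0$.

**Variance Estimation.** By (17) and (18), it suffices to show that $\|(\hat q-q_n)\hat\rho\|_n=o_p(1)$. Write
$$\hat q-q_n=\hat\Pi(\hat\xi-\xi_n)+\hat\Pi(\xi_n-q_n).\tag{19}$$
The first-order condition for $\hat\xi$ gives, for $h\in\mathcal H_n$,
$$\hat J(\hat\xi-\xi_n,h)=(\mathbb E_n-\mathbb P)\ell(W;h)+\langle q^\dagger-q_n,Ph\rangle-\hat J(\xi_n-q_n,h).$$
Uniformly over $\mathbb B$, these terms are $O_p(\sqrt{p/k})$, $o(\sqrt\lambda)$ and $O_p(\sqrt\lambda)$. Thus $\|\hat\xi-\xi_n\|_J=O_p(\sqrt{p/k})$ and $\|\hat q-q_n\|_n=o_p(1)$. Since $\|d\|_\infty=o_p(1)$, we may replace $\hat\rho$ by $\rho_n$.

Let $\mathcal E=\{\hat G\succeq I/2\}$, an event that depends only on the instruments. For deterministic $f$, the fitted value $(\hat\Pi f)(T_i)$ puts weight at most $C\lambda$ on $f(W_i)$ on $\mathcal E$. Its remaining terms are independent of $W_i$ given the instruments. Since $\mathbb E[\rho_n^2\mid T]\le C$ and $\|\hat\Pi f\|_n^2\le2|u_f|^2$ on $\mathcal E$,
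$$\mathbb E\big[1_{\mathcal E}\|(\hat\Pi f)\rho_n\|_n^2\big]\le C\big(J(f)+\lambda^2\|f\|_\infty^2\big).$$

For each element of a $J$-orthonormal basis of $\mathcal H_n$, the right side is at most $C(1+\lambda p)\le C$. By Cauchy–Schwarz, the first term of (19) contributes $O_p(p^2/k)$ to the squared norm. For $f=\xi_n-q_n$, the right side is at most $C(\lambda+\lambda^2k)$. Both contributions vanish. ∎

### D.3 Proof of Theorem 5

Theorem 4 gives (1) ⇒ (2). For the converse, define $\zeta_n\in\mathcal H_n$ by
$$J(\zeta_n,h)=\langle\alpha,h\rangle\qquad\text{for all }h\in\mathcal H_n.$$
Assume (2), and fix an admissible sequence. We use only outcomes with $h^\star=0$, so that $\theta^\star=0$.

**Exogenous Outcomes Bound $\|\zeta_n\|_J$.** Let $Y$ be standard normal and independent of everything else. The normal equations give $\hat\theta=\mathbb E_n[\hat qY]$. So $\sqrt n\hat\theta$ is conditionally normal with variance $\|\hat q\|_n^2$, and (2) forces $\|\hat q\|_n=O_p(1)$. Consequently,
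$$\|\zeta_n\|_J^2=\hat J(\hat\xi,\zeta_n)-(\mathbb E_n-\mathbb P)m(W;\zeta_n)\le O_p(1)\,\|\zeta_n\|_J.$$
Since $\zeta_n$ is deterministic, $\|\zeta_n\|_J\le C$.

**Endogenous Outcomes Bound $\|\zeta_n\|$.** For $v\in L_2(S)$, let $Y=v(S)-(Pv)(T)$. Its conditional mean is zero, and its conditional second moment is bounded by (14). Equations (15)–(17) did not use strong identification, so they give
$$\hat\theta=\langle\alpha,h_n\rangle+\langle\alpha,d\rangle+O_p(n^{-1/2}).$$
The first term equals $J(\zeta_n,Y)=\lambda\,\mathbb E[w_n\zeta_nY]$. By (15), (16) and Lemma 3(b), the second is
$$J(\zeta_n,d)=(J-\hat J)(\zeta_n,d)+(\hat J-J)(\rho_n,\zeta_n)=O_p\Big(\frac p{\sqrt{kn}}+\frac1{\sqrt n}\Big)=O_p(n^{-1/2}).$$

Thus (2) implies that the linear functionals
$$v\mapsto\frac k{\sqrt n}\,\mathbb E[w_n\zeta_n(v-Pv)]$$
are bounded along the sequence at every $v$. By the uniform boundedness principle, their norms are bounded. Evaluating at $v=\zeta_n$ gives
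$$c\big(\|\zeta_n\|^2-\|P\zeta_n\|^2\big)\le\mathbb E[w_n\operatorname{Var}(\zeta_n\mid T)]\le C\frac{\sqrt n}k\|\zeta_n\|.$$
By (14), $\|P\zeta_n\|\le C$. Therefore, along every admissible sequence,
$$\|\zeta_n\|=O(\sqrt n/k).\tag{20}$$

**Choosing the Sample Sizes.** Suppose that strong identification fails. Keep the sieves of an admissible sequence, and let $\zeta_{n,n'}$ denote $\zeta_n$ computed with sample size $n'$ in the definition of $J$. We claim that
$$B_n:=\inf_{n'\ge k^2}\|\zeta_{n,n'}\|\to\infty.$$
Otherwise, a subsequence of such functions is bounded and has a weak limit $\xi$. For fixed $h$, pass to the limit in $J(\zeta_{n,n'},\Lambda h)=\langle\alpha,\Lambda h\rangle$, using $k/n'\to0$ and $\Pi P\Lambda\to P$. This gives $\langle P\xi,Ph\rangle=\langle\alpha,h\rangle$ for every $h$. Hence $\alpha=P^\star P\xi$, which we excluded.

Now use these sieves with the sample sizes $n'=\min(n,\lceil k^2B_n\rceil)$. Since $k^2=o(n')$ and $n'\le n$, the new sequence is admissible. By (20),
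$$B_n\le\|\zeta_{n,n'}\|=O\big(\sqrt{B_n}\big),$$
which contradicts $B_n\to\infty$. ∎
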